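# Sharp bounds for Kimura's cutting-plane scheme under an active fixed point constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kimura's unanchored cutting-plane scheme minimizes a convex function over the fixed point set of a nonexpansive mapping on a Hadamard space with convex half-spaces. Its convergence theorem requires an unconstrained minimizer to be a fixed point. We assume only that the constrained problem is solvable. For nondecreasing parameters $\lambda_n$, a positive nonincreasing sequence $r_n$ is a lower bound for the residuals of some bounded run exactly when $\sum r_n^4/\lambda_n<\infty$. For such parameters and bounded runs, with a Lipschitz objective and a linear error bound, the best iterate has the sharp worst-case rate $(\sum_{k\le n}1/\lambda_k)^{-1/3}$. Whenever $\inf\lambda_n>0$, Δ-convergence can fail for a linear objective and a metric projection.

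*Key words and phrases.* Convex minimization, fixed point, cutting plane, lower bound.
2020 *Mathematics Subject Classification.* Primary 90C25; Secondary 47H09, 47J25.

## 1 Introduction

Let $X$ be a Hadamard space, $f\colon X\to\,]-\infty,\infty]$ a proper lower semicontinuous convex function, and $T\colon X\to X$ a nonexpansive mapping. We seek a fixed point of $T$ at which $f$ takes the value
$$f^*=\inf_{y\in\operatorname{Fix}T}f(y).$$
Throughout, $X$ has *convex half-spaces*: the set $\{z\mid d(x,z)\le d(y,z)\}$ is convex for all $x,y\in X$. Given $x_1\in X$ and positive parameters $\lambda_n$, Kimura's scheme is
$$
X_n=\{z\in X\mid d(Tx_n,z)\le d(x_n,z)\},\qquad C_n=\bigcap_{k=1}^nX_k,\qquad x_{n+1}=R_{\lambda_n(f+i_{C_n})}x_n. \tag{1.1}
$$
We quote its convergence theorem from [8], with the index of $\lambda_n$ shifted by one.

**Theorem 1.1** (Kimura [7]). *If $\inf_n\lambda_n>0$ and $\operatorname{argmin}_Xf\cap\operatorname{Fix}T\ne\varnothing$, then $\{x_n\}$ is Δ-convergent to a point of this intersection.*

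In [8], Kimura obtains strong convergence by applying the resolvent to a fixed anchor instead of $x_n$ and letting $\lambda_n$ increase to $\infty$. Both theorems assume $\operatorname{argmin}_Xf\cap\operatorname{Fix}T\neq\varnothing$. Neither covers an *active* constraint, that is, one which raises the minimum value.

We determine how much of Theorem 1.1 remains if we assume only that $f^*$ is finite and attained. Under Kimura's hypothesis the residuals $d(x_n,Tx_n)$ are square summable, so the least of the first $n$ is $o(n^{-1/2})$. Without it, we prove the following.

- For nondecreasing $\{\lambda_n\}$, the positive nonincreasing lower bounds $r_n$ for the residuals of bounded runs are exactly those with $\sum r_n^4/\lambda_n<\infty$ (Theorem 3.3). For constant parameters, the exponent thus drops from $1/2$ to $1/4$.
- If moreover $f$ is Lipschitz and $T$ satisfies a linear error bound, the sharp rate of the best iterate is $(\sum_{k\le n}1/\lambda_k)^{-1/3}$. It is attained with a metric projection (Theorem 3.4).
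- For every parameter sequence allowed in Theorem 1.1, Δ-convergence fails for some linear $f$ and some metric projection $T$ (Theorem 3.5).
- For nonincreasing parameters with $\lambda_{n+1}/\lambda_n\to1$, Δ-convergence to a solution holds for all Lipschitz $f$ and all $T$ with a linear error bound exactly when $\sum\lambda_n=\infty$ and $\sum\lambda_n^2<\infty$ (Corollary 3.8).
- For general $f$ and $T$, divergence occurs in the plane for every $\{\lambda_n\}$ with $\sum\lambda_n=\infty$. It also occurs for the anchored scheme whenever $\lambda_n\to\infty$ (Theorem 3.6).

The examples in Theorems 3.3–3.5 come from a single construction in an infinite-dimensional Hilbert space. We do not claim that these bounds are sharp in a fixed finite dimension.

The scheme descends from Kelley's method [6], which can be very slow in high dimension [12, Section 3.3]. For $T=I$ it is the proximal point algorithm, whose convergence need not be strong (Güler [4]). The exponent $1/3$ also appears in Kiwiel's upper bound [10] for proximal bundle methods, but those methods move the proximal center only after a descent test. Related regularized cutting-plane and proximal methods are studied in [13] and [5]. The sufficiency of $\sum\lambda_n=\infty$ and $\sum\lambda_n^2<\infty$ adapts standard arguments for subgradient methods [1, 11]. To our knowledge, the lower bounds and the matching rates for (1.1) are new.

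## 2 Preliminaries

We refer to [2] for Hadamard spaces, that is, complete CAT(0) spaces. The indicator function of a set $C$ is denoted by $i_C$, and the metric projection onto a nonempty closed convex set $C$ by $P_C$. For a proper lower semicontinuous convex function $h$ and $\lambda>0$, the resolvent $y=R_{\lambda h}x$ is the unique minimizer of $\lambda h+d(x,\cdot)^2/2$. It satisfies
$$d(x,y)^2+d(y,z)^2+2\lambda h(y)\le d(x,z)^2+2\lambda h(z)\qquad(z\in X).$$

A bounded sequence is Δ-convergent to $z$ if $z$ is the asymptotic center of each of its subsequences. We use the following facts; see [2, 9].

- Every bounded sequence has a Δ-convergent subsequence.
- Lower semicontinuous convex functions are Δ-lower semicontinuous.
- If $T$ is nonexpansive, $d(z_n,Tz_n)\to0$, and $z$ is the Δ-limit of $\{z_n\}$, then $Tz=z$.
- If $\{z_n\}$ is bounded and $\{d(z_n,z)\}$ converges for every Δ-limit $z$ of a subsequence, then $\{z_n\}$ is Δ-convergent.

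A nonempty closed convex subset of a real Hilbert space is a Hadamard space with convex half-spaces, and Δ-convergence in it is weak convergence. If the subset is bounded, each of its nonexpansive self-mappings has a fixed point. By the Kirszbraun–Valentine theorem, a nonexpansive mapping from any subset of a Hilbert space into that space has a nonexpansive extension to the whole space. See [3].

A *problem* is a quadruple $(X,f,T,x_1)$ as in Section 1 for which $f^*$ is finite and attained on $\operatorname{Fix}T$. Its *iterates* are given by (1.1). They are well defined because $\operatorname{Fix}T\subset C_n$. We call a problem

- *regular* if $f$ is real-valued and $G$-Lipschitz, and $d(x,\operatorname{Fix}T)\le\kappa\,d(x,Tx)$ on $X$, for some $G>0$ and $\kappa\ge1$;
- *linear* if $X$ is a bounded closed convex subset of a separable real Hilbert space and $f$ is the restriction of a continuous linear functional;
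- a *projection problem* if it is linear and $T=P_B$ for a nonempty closed convex set $B\subset X$.

Projection problems are regular. In the linear case, attainment of $f^*$ is automatic by weak compactness. A linear problem can be *dilated* by any $c>0$: the problem $(cX,\,c^2f(\cdot/c),\,cT(\cdot/c),\,cx_1)$ has iterates $cx_n$ for the same parameters.

Put $s_n=d(x_n,x_{n+1})$. The resolvent inequality gives
$$s_n^2+2\lambda_n\bigl(f(x_{n+1})-f(z)\bigr)\le d(x_n,z)^2-d(x_{n+1},z)^2\qquad(z\in C_n). \tag{2.1}$$
Here $z$ may be any fixed point, and also any later iterate $x_m$ with $m>n$. Since $d(Tx_n,x_{n+1})\le s_n$ and $T$ is nonexpansive,
$$d(x_n,Tx_n)\le2s_n,\qquad d(x_{n+1},Tx_{n+1})\le2s_n. \tag{2.2}$$
Taking $z\in\operatorname{argmin}_Xf\cap\operatorname{Fix}T$, when there is such a point, gives the square summability mentioned in Section 1.

## 3 Main results

The upper bounds come from testing (2.1) with a later iterate and summing over blocks of suitable length.

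**Lemma 3.1.** *Let $\{\lambda_n\}$ be nondecreasing, and suppose that the iterates of a problem have diameter at most $D$, where $D>0$. Put*
$$g_n=\inf_{m>n}f(x_m),\qquad E_n=\Bigl(s_n^2+2\lambda_n\bigl(f(x_{n+1})-g_n\bigr)\Bigr)^{1/2}.$$
*Then $\{g_n\}$ is a nondecreasing real sequence with limit $g_\infty\le f^*$. If $\{\delta_k\}_{k\ge n}$ is nonincreasing and $0\le\delta_k\le\min\{D,E_k\}$, then*
$$\sum_{k\ge n}\frac{\delta_k^4}{\lambda_k}\le6D^2\Bigl(\frac{\delta_n^2}{\lambda_n}+2(g_\infty-g_n)\Bigr).$$

*Proof.* By (2.1), $f(x_m)\ge f(x_2)-D^2/(2\lambda_1)$ for $m\geq 2$, so $g_n$ is real. If $z$ is a solution, (2.1) bounds the partial sums of $\sum2\lambda_k(f(x_{k+1})-f^*)$ above by $d(x_1,z)^2$. Since $\sum\lambda_k=\infty$, we get $g_\infty=\liminf f(x_k)\le f^*$.

Let $a<b<m$. Apply (2.1) at the indices $a\le k<b$ with $z=x_m$, divide by $\lambda_k$, and add. Since $\{\lambda_k\}$ is nondecreasing, the right-hand sides sum to at most $D^2/\lambda_a$. Using $g_k\ge g_a$ and taking the infimum over $m>b$, we obtain
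$$\sum_{k=a}^{b-1}\frac{E_k^2}{\lambda_k}\le\frac{D^2}{\lambda_a}+2(b-a)(g_b-g_a). \tag{3.1}$$

The sequence $p_k=\delta_k^2/\lambda_k$ is nonincreasing. For $a\ge n$ with $\delta_a>0$, take $b=a+\lceil2D^2/\delta_a^2\rceil$. Dividing (3.1) by $b-a$ gives $p_b\le p_a/2+2(g_b-g_a)$. Also $(b-a)\delta_a^2\le3D^2$. Hence
$$\sum_{k=a}^{b-1}\frac{\delta_k^4}{\lambda_k}\le3D^2p_a\le6D^2\bigl(p_a-p_b+2(g_b-g_a)\bigr).$$
Sum this over consecutive blocks starting at $a=n$, stopping if $\delta_a=0$. □

The next lemma supplies the lower bounds. Its vectors $y_n$ have the Gram matrix of a Gauss–Markov sequence, and we use the classical explicit form of their biorthogonal system. The biorthogonal vectors let us deepen each cut at the current iterate without changing its value at any other iterate.

**Lemma 3.2.** *Put $\eta=1/500$. Let $\{\lambda_n\}$ be any positive sequence. Let $\{\varepsilon_n\}$ and $\{q_n\}$ be positive nonincreasing sequences such that $\varepsilon_1\le1$ and, for all $n$,*
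$$\varepsilon_{n+1}\ge(1-\eta)\varepsilon_n,\qquad\frac{\varepsilon_n^2}{\lambda_n}\le q_n\le\eta\varepsilon_n,\qquad\omega_n:=\sum_{k\ge n}\varepsilon_k^2q_k<\infty. \tag{3.2}$$
*Let $\{u_n\}\subset[0,1]$ satisfy $|u_{n+1}-u_n|\le\varepsilon_n^2$.*

(i) *There are a linear problem and a unit vector $e$ such that $\|x_n-Tx_n\|\ge\varepsilon_n/8$ and $\langle x_n,e\rangle=u_n$ for all $n$.*

(ii) *If $\omega_n\le\eta\varepsilon_n$ for all $n$, this can be a projection problem which also satisfies $f^*-f(x_n)\ge3\varepsilon_n/32$ for all $n$.*

*Proof.* We first define the points $x_n$, and then construct a problem that generates them.

*Step 1: the points.* Let $e_0,e_1,\dots$ be an orthonormal basis of $\ell^2$. Put $\rho_n=\sqrt{1-\varepsilon_n^2}$, $\varepsilon_0=1$, and
$$y_1=e_1,\qquad y_{n+1}=\rho_ny_n+\varepsilon_ne_{n+1},\qquad y_n^*=\frac{e_n}{\varepsilon_{n-1}}-\frac{\rho_ne_{n+1}}{\varepsilon_n}.$$
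Then $\|y_n\|=1$, and $\langle y_n,y_m\rangle=\rho_n\cdots\rho_{m-1}$ for $n<m$. With $v_n=y_n+u_ne_0$, direct computation gives
$$\langle y_n^*,v_n\rangle=1,\qquad\|y_n^*\|\le\frac{\sqrt2}{\varepsilon_n},\qquad\langle y_n^*,v_m\rangle=0\ \text{ and }\ \langle y_n^*,y_m^*\rangle\le0\quad(m\ne n), \tag{3.3}$$
and
$$\langle y_n-y_{n+1},y_m-y_{n+1}\rangle=\begin{cases}(1-\rho_n)(1+\langle y_m,y_n\rangle)&(m\le n),\\(1-\rho_n)(1-\langle y_{n+1},y_m\rangle)&(m>n).\end{cases}$$
Both $1-\rho_k$ and $|u_{k+1}-u_k|$ are at most $\varepsilon_k^2$. Therefore
$$\langle v_n-v_{n+1},v_m-v_{n+1}\rangle\le\begin{cases}3\varepsilon_n^2&(\text{all }m),\\2\varepsilon_n^2\min\bigl\{1,\sum_{k=n+1}^{m-1}\varepsilon_k^2\bigr\}&(m>n).\end{cases} \tag{3.4}$$

We work in $\mathcal H=\ell^2\oplus\mathbb R$, with $f(v,t)=t$ and $e=(e_0,0)$. Put $q_0=q_1$ and
$$\alpha_n=\frac{\varepsilon_n}8,\qquad t_n=-\frac34\alpha_n-2q_{n-1}-2\omega_n,\qquad\tau_n=t_{n+1}-t_n,\qquad x_n=(v_n,t_n).$$
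By (3.2), $q_n\le q_{n-1}\le9\eta\alpha_n$ and $0\le\tau_n\le\eta\alpha_n+2q_{n-1}$. Thus
$$3q_n+\tau_n\le46\eta\alpha_n\le\alpha_n/10. \tag{3.5}$$

*Step 2: the cuts.* Define
$$w_n=\frac{v_n-v_{n+1}}{\lambda_n+\tau_n},\qquad L_n(v,t)=\langle w_n,v-v_{n+1}\rangle-(t-t_{n+1}).$$
Then $L_n(x_n)\ge0$, and
$$(\lambda_n+\tau_n)L_n(z)=\langle x_n-(0,\lambda_n)-x_{n+1},\,z-x_{n+1}\rangle\qquad(z\in\mathcal H). \tag{3.6}$$
From (3.4) and (3.5),
$$L_n(x_m)\le\alpha_n/10+t_n-t_m\qquad(\text{all }m). \tag{3.7}$$
For $m>n$, write $q_n=(q_n-q_{m-1})+q_{m-1}$ to obtain
$$2q_n\min\Bigl\{1,\sum_{k=n+1}^{m-1}\varepsilon_k^2\Bigr\}\le2(q_n-q_{m-1})+2\sum_{k=n+1}^{m-1}\varepsilon_k^2q_k\le t_m-t_{n+1}.$$
Together with (3.4), this shows that
$$L_n(x_m)\le0\qquad(m>n). \tag{3.8}$$

By (3.4) with $m=n$, we have $\|w_n\|\le\sqrt3\,\varepsilon_n/\lambda_n\le\sqrt3\,\eta$. Hence, for $0\le\beta\le\alpha_n$,
$$\|w_n+\beta y_n^*\|\le\sqrt3\,\eta+\sqrt2/8\le1/5.$$
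The continuous function $\beta\mapsto L_n(x_n)+\beta-\frac12\alpha_n(1+\|w_n+\beta y_n^*\|^2)$ is therefore positive at $\alpha_n$. It is negative at $0$ by (3.7). Let $\beta_n\in[0,\alpha_n]$ be a zero of it, and put
$$a_n=(w_n+\beta_ny_n^*,-1),\qquad b_n=x_n-\alpha_na_n,\qquad\ell_n(v,t)=L_n(v,t)+\beta_n\langle y_n^*,v\rangle.$$
The affine function $\ell_n$ has gradient $a_n$, and $\ell_n(x_n)=\alpha_n\|a_n\|^2/2$. Consequently,
$$\|z-b_n\|^2-\|z-x_n\|^2=2\alpha_n\ell_n(z)\qquad(z\in\mathcal H). \tag{3.9}$$
We also have $\ell_n(x_m)=L_n(x_m)$ for $m\ne n$, and $24/25\le\langle a_n,a_m\rangle\le26/25$ for all $m,n$.

*Step 3: the space.* Let $X$ be the closed convex hull of all $x_n$ and $b_n$. It is bounded. We claim that $\langle y_k^*,v\rangle\ge0$ for every $k$ and every $(v,t)\in X$. This holds at each $x_n$ by (3.3). At $b_n$ the value is
$$\langle y_k^*,v_n\rangle-\alpha_n\langle y_k^*,w_n+\beta_ny_n^*\rangle.$$
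For $k\ne n$ this is nonnegative, because $\langle y_k^*,w_n\rangle\le0$ and $\langle y_k^*,y_n^*\rangle\le0$. For $k=n$ it is at least $1-\sqrt2/40$. The claim follows, and thus
$$L_n\le\ell_n\quad\text{on }X. \tag{3.10}$$

Suppose that $T\colon X\to X$ is any nonexpansive mapping with $Tx_n=b_n$ for all $n$. By (3.9), $X_n=\{z\in X\mid\ell_n(z)\le0\}$. By (3.8), $x_{n+1}\in C_n$. By (3.10), $L_n\le0$ on $C_n$. So (3.6) gives
$$x_{n+1}=P_{C_n}\bigl(x_n-(0,\lambda_n)\bigr)=R_{\lambda_n(f+i_{C_n})}x_n.$$
Thus $\{x_n\}$ is the sequence of iterates, and $\|x_n-Tx_n\|\ge\alpha_n$. It remains to find $T$.

*Step 4: proof of* (i). Let $n<m$. Expanding the square, and using $\ell_n(x_m)\le0$, $\alpha_m\le\alpha_n$, and (3.7), we get
$$
\begin{aligned}
\|b_n-b_m\|^2-\|x_n-x_m\|^2&=2\alpha_n\ell_n(x_m)+2\alpha_m\ell_m(x_n)-2\alpha_n\alpha_m\langle a_n,a_m\rangle\\
&\le2\alpha_m\Bigl(\ell_n(x_m)+\ell_m(x_n)-\frac{24}{25}\alpha_n\Bigr)\\
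&\le2\alpha_m\Bigl(\frac{\alpha_n+\alpha_m}{10}-\frac{24}{25}\alpha_n\Bigr)<0.
\end{aligned}
$$
Extend $x_n\mapsto b_n$ to a nonexpansive mapping of $\mathcal H$, follow it by $P_X$, and restrict it to $X$. This is the required $T$.

*Step 5: proof of* (ii). Now $-t_m\le(3/4+34\eta)\alpha_m\le\frac9{10}\alpha_m$ for every $m$. For $m\ne n$, (3.7) gives
$$
\ell_n(b_m)\le\Bigl(\frac{\alpha_n}{10}+t_n\Bigr)+\Bigl(-t_m-\frac{24}{25}\alpha_m\Bigr)\le-\frac{13}{20}\alpha_n\le-\frac{\alpha_n}2\|a_n\|^2=\ell_n(b_n).
$$
Let $B$ be the closed convex hull of $\{b_m\}$. The last display shows that $\langle x_n-b_n,z-b_n\rangle\le0$ for all $z\in B$. Hence $P_Bx_n=b_n$, and we may take $T=P_B$. Finally, $f(b_m)=t_m+\alpha_m>0$ for all $m$. So $f^*\ge0$, whereas $f(x_n)\le-3\alpha_n/4$. □

We can now describe the possible speeds of the scheme exactly.

**Theorem 3.3.** *Let $\{\lambda_n\}$ be positive and nondecreasing, and let $\{r_n\}$ be positive and nonincreasing. The following are equivalent:*

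(a) $\sum_{n=1}^\infty r_n^4/\lambda_n<\infty$;

(b) *some problem has bounded iterates with $d(x_n,Tx_n)\ge r_n$ for all $n$;*

(c) *some linear problem has $d(x_n,Tx_n)\ge r_n$ for all $n$.*

*Proof.* Clearly (c) implies (b). Under (b), let $D$ be the diameter of the iterates. By (2.2), $r_n/2\le s_n\le\min\{D,E_n\}$, so Lemma 3.1 with $\delta_n=r_n/2$ gives (a).

Assume (a), and put $\tilde r_n=\max_{k\le n}(1-\eta)^{n-k}r_k$. Then $\tilde r_n\ge r_n$ and $(1-\eta)\tilde r_n\le\tilde r_{n+1}\le\tilde r_n$. Since $\{\lambda_n\}$ is nondecreasing,
$$\sum_n\frac{\tilde r_n^4}{\lambda_n}\le\sum_k\frac{r_k^4}{\lambda_k}\sum_{j\ge0}(1-\eta)^{4j}<\infty.$$
Choose $c>0$ with $cr_1\le\min\{1,\eta\lambda_1\}$. Apply Lemma 3.2(i) with $\varepsilon_n=c\tilde r_n$, $q_n=\varepsilon_n^2/\lambda_n$, and $u_n=0$. Dilation by $8/c$ gives (c). □

For example, with constant parameters and $a\ge0$, the lower bound $r_n=n^{-1/4}(\log(n+1))^{-a}$ occurs for a bounded run if and only if $a>1/4$. An error bound improves the exponent, but only to $1/3$.

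**Theorem 3.4.** *Let $\{\lambda_n\}$ be positive and nondecreasing, and put $H_n=\sum_{k=1}^n1/\lambda_k$.*

(i) *For each regular problem with bounded iterates, there is a constant $K$ such that, for all $n$,*
$$\min_{k\le n}\bigl(d(x_k,Tx_k)+|f(x_k)-f^*|\bigr)\le KH_n^{-1/3}.$$

(ii) *There is a projection problem such that, for all $n$,*
$$d(x_n,Tx_n)\ge H_n^{-1/3}\qquad\text{and}\qquad f^*-f(x_n)\ge H_n^{-1/3}.$$

*Proof.* (i) In Lemma 3.1, enlarge $D$ so that $D\ge E_1$, and take $\delta_n=\min_{k\le n}E_k$. Given $n$, choose $k\le n$ with $E_k=\delta_n$. By (2.2), regularity, and the definition of $E_k$,
$$d(x_{k+1},Tx_{k+1})\le2\delta_n,\qquad f^*-f(x_{k+1})\le2\kappa G\delta_n,\qquad f(x_{k+1})-g_k\le\frac{D\delta_n}{2\lambda_1}.$$
Put $K_1=2\kappa G+D/(2\lambda_1)$. Since $g_k\le g_n\le g_\infty\le f^*$, both $|f(x_{k+1})-f^*|$ and $g_\infty-g_n$ are at most $K_1\delta_n$. Lemma 3.1 then gives a constant $K_2$ with
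$$\sum_{i\ge n}\delta_i^4/\lambda_i\le K_2\delta_n\qquad\text{for all }n. \tag{3.11}$$

Suppose $\delta_n>0$. Partition $\{1,\dots,n\}$ into the sets $I_j=\{i\le n\mid2^j\delta_n\le\delta_i<2^{j+1}\delta_n\}$, $j\ge0$. Applying (3.11) at the least element of a nonempty $I_j$ gives $\sum_{i\in I_j}1/\lambda_i\le2K_28^{-j}\delta_n^{-3}$. Summing over $j$ yields $\delta_n^3\le3K_2/H_n$, which also holds if $\delta_n=0$. Since $k+1\le n+1$ and $H_{n+1}\le2H_n$, the assertion follows.

(ii) Put $\varepsilon_n=c(M+H_n)^{-1/3}$, $q_n=\varepsilon_n^2/\lambda_n$, and $u_n=0$. Since $H_{n+1}-H_n\le1/\lambda_1$, we can fix $M>0$ so large that $\varepsilon_{n+1}\ge(1-\eta)\varepsilon_n$ for all $n$. Moreover,
$$\omega_n\le\frac{\varepsilon_n^4}{\lambda_n}+c^4\int_{M+H_n}^\infty s^{-4/3}\,ds\le\Bigl(\frac{\varepsilon_1^3}{\lambda_1}+3c^3\Bigr)\varepsilon_n.$$
So all hypotheses of Lemma 3.2(ii) hold for small $c>0$. As $M+H_n\le(1+M\lambda_1)H_n$, a dilation completes the proof. □

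We turn to convergence of the whole sequence. Part (ii) below covers every parameter sequence of Theorem 1.1, because $\mu_n$ may be constant.

**Theorem 3.5.** *Let $\{\lambda_n\}$ be a positive sequence.*

(i) *If $\sum\lambda_n=\infty$ and $\sum\lambda_n^2<\infty$, the iterates of every regular problem are Δ-convergent to a solution.*

(ii) *Suppose that $\lambda_n\ge\mu_n$, where $\{\mu_n\}$ is positive and nonincreasing, $\mu_{n+1}/\mu_n\to1$, and $\sum\mu_n^2=\infty$. Then the iterates of some projection problem are not Δ-convergent.*

*Proof.* (i) Put $h_n=d(x_n,\operatorname{Fix}T)$. By (2.2), both $h_n$ and $h_{n+1}$ are at most $2\kappa s_n$. The function
$$\Phi=f-f^*+2G\,d(\cdot,\operatorname{Fix}T)$$
is convex, $3G$-Lipschitz, and nonnegative, and it vanishes exactly at the solutions. For any solution $p$, (2.1) gives
$$d(x_{n+1},p)^2-d(x_n,p)^2+2\lambda_n\Phi(x_{n+1})\le-s_n^2+8\kappa G\lambda_ns_n\le16\kappa^2G^2\lambda_n^2.$$
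Hence $\{d(x_n,p)\}$ converges and $\sum\lambda_n\Phi(x_{n+1})<\infty$. By the facts in Section 2, it suffices to show that $\Phi(x_n)\to0$.

With $z=P_{\operatorname{Fix}T}x_n$, (2.1) gives
$$s_n^2+\bigl(d(x_{n+1},z)-G\lambda_n\bigr)^2\le h_n^2+G^2\lambda_n^2.$$
Thus $s_n\le h_n+G\lambda_n$ and $h_{n+1}\le\theta h_n+2G\lambda_n$, where $\theta=(1-1/(4\kappa^2))^{1/2}<1$. It follows that $h_n\to0$ and, by summation, that for some constant $K$
$$d(x_a,x_b)\le K\Bigl(h_a+\sum_{n=a}^{b-1}\lambda_n\Bigr)\qquad(a<b).$$
Fix $\delta>0$. For large $a$ there is $b$ with $\delta\le\sum_{n=a}^{b-1}\lambda_n\le2\delta$. Some $n$ with $a\le n<b$ then satisfies $\Phi(x_{n+1})\le\delta^{-1}\sum_{k\ge a}\lambda_k\Phi(x_{k+1})$. This bound tends to $0$ as $a\to\infty$. Therefore $\limsup_a\Phi(x_a)\le6GK\delta$, and $\delta$ is arbitrary.

(ii) Put $\nu_n=(\mu_n^{-2}+n+M)^{-1/2}$. This sequence decreases, and $\nu_n\le\min\{1,\lambda_n\}$. Since $\mu_{n+1}/\mu_n\to1$, a large $M$ ensures $\nu_{n+1}\ge(1-\eta)\nu_n$ for all $n$. Since $\nu_{n+1}^{-2}-\nu_n^{-2}\ge1$,
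$$\sum_{k\ge n}\nu_k^3\le\nu_n^3+\int_{\nu_n^{-2}}^\infty s^{-3/2}\,ds\le3\nu_n.$$
Also $\sum\nu_n^2=\infty$. Otherwise monotonicity would give $n\nu_n^2\to0$. Then $\nu_n^2/\mu_n^2=1-(n+M)\nu_n^2\to1$, contrary to $\sum\mu_n^2=\infty$.

The sequences $\varepsilon_n=\eta\nu_n$ and $q_n=\eta\varepsilon_n$ satisfy (3.2), with $\omega_n\le3\eta^3\varepsilon_n$. As $\sum\varepsilon_n^2=\infty$, we can choose $\{u_n\}$ in Lemma 3.2(ii) to take each of the values $0$ and $1$ infinitely often. Then $\langle x_n,e\rangle=u_n$ does not converge, so $\{x_n\}$ is not weakly convergent. □

Without regularity, two dimensions are enough for divergence. The same argument applies to the anchored scheme of [8].

**Theorem 3.6.** *Let $\{\lambda_n\}$ be positive with $\sum\lambda_n=\infty$. There is a problem with $X=\mathbb R^2$ whose iterates are bounded and do not converge. If $\lambda_n\to\infty$, the same statement holds for the scheme $x_{n+1}=R_{\lambda_n(f+i_{C_n})}x_1$.*

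*Proof.* Let $Q=[-1,1]^2$, $f(u,t)=t+i_Q(u,t)$, and $x_1=(0,-1)$. For $j\ge1$ put
$$A_j=\{(u,t)\mid t\ge-4^{-j}(2+(-1)^ju)\}.$$
For nonnegative weights $\gamma=\{\gamma_j\}$ with $\sum\gamma_j\le1$, the mapping $T_\gamma=I-\sum_j\gamma_j(I-P_{A_j})$ is nonexpansive. If $z\in A_j$ whenever $\gamma_j>0$, then
$$\|T_\gamma x-z\|^2\le\|x-z\|^2-\sum_j\gamma_jd(x,A_j)^2. \tag{3.12}$$
Every $A_j$ contains the origin, so $\operatorname{Fix}T_\gamma=\bigcap_{\gamma_j>0}A_j$. All iterates lie in $Q$.

Suppose first that exactly the weights $\gamma_1,\dots,\gamma_J$ are positive. The sets $Q\cap A_j$ decrease, so the unique solution is $p=((-1)^J,-3\cdot4^{-J})$. We make three observations.

*The iterates converge to $p$.* Any cluster point $z$ lies in every $X_n$. As in [8], this gives $\|T_\gamma z-z\|\le2\|x_n-z\|$ for all $n$, so $z$ is fixed. By compactness, for each $\delta>0$ there is $\delta'>0$ such that, for large $n$, the inequality $\|x_{n+1}-p\|\ge\delta$ implies $f(x_{n+1})\ge f(p)+\delta'$. In that case (2.1) gives $\|x_{n+1}-p\|^2\le\|x_n-p\|^2-2\lambda_n\delta'$. Hence the sequence eventually enters the open $\delta$-ball about $p$ and stays there.

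*No iterate is fixed.* This is true of $x_1$. If it is true of $x_1,\dots,x_n$, then (3.12) puts $\operatorname{Fix}T_\gamma$ in the interior of $C_n$. A fixed $x_{n+1}$ would therefore equal $P_Q(x_n-(0,\lambda_n))$, which is $x_n$ or lies vertically below it. Each $A_j$ is closed under upward translation, so $x_n$ would be fixed too.

*Each iterate is continuous in the weights, for the $\ell^1$ norm, at this $\gamma$.* The point $x_{n+1}$ is the projection of $x_n-(0,\lambda_n)$ onto $Q\cap C_n$. This set is cut out of $Q$ by finitely many linear inequalities whose coefficients are continuous in $\gamma,x_1,\dots,x_n$. By (3.12) and the second observation, the origin satisfies them strictly. Under this Slater condition the projection is continuous in the data, and induction applies.

Now start with $\gamma_1=1/2$ and $n_0=0$. Given $\gamma_1,\dots,\gamma_J$, the observations provide $n_J>n_{J-1}$ and $\delta_J>0$ such that
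$$(-1)^J\langle x_{n_J},(1,0)\rangle>1/2\qquad\text{whenever }\sum_{j>J}\gamma_j\le\delta_J.$$
Set $\gamma_{J+1}=\min\{\gamma_J,\delta_J\}/2$. The resulting weights satisfy all these tail bounds, so the iterates do not converge. The solution set is $[-1,1]\times\{0\}$.

For the anchored scheme, cluster points are again fixed. The first observation then follows from $f(x_{n+1})\le f(p)+\|x_1-p\|^2/(2\lambda_n)$. For the second, a fixed $x_{n+1}$ would equal $P_Q(x_1-(0,\lambda_n))=x_1$, which is not fixed. In the third, the projected point is $x_1-(0,\lambda_n)$. The rest is unchanged. □

The preceding results give two exact criteria on the parameters.

**Corollary 3.7.** *Let $\{\lambda_n\}$ be positive and nondecreasing. Every problem with bounded iterates has a subsequence of iterates Δ-convergent to a solution if and only if $\sum1/\lambda_n=\infty$.*

*Proof.* Suppose that the series diverges. If $\liminf E_n>0$, Lemma 3.1 with large $n$ and constant $\delta_k>0$ gives a contradiction. So $E_n\to0$ along a subsequence. Along it, $d(x_{n+1},Tx_{n+1})\to0$ and $f(x_{n+1})\to g_\infty\le f^*$. A further subsequence of these points is Δ-convergent, and its limit is a solution.

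If the series converges, the example of Theorem 3.4(ii) has $\sup_nf(x_n)<f^*$. None of its weak cluster points is even feasible. □

**Corollary 3.8.** *Let $\{\lambda_n\}$ be positive and nonincreasing with $\lambda_{n+1}/\lambda_n\to1$. The iterates of every regular problem are Δ-convergent to a solution if and only if $\sum\lambda_n=\infty$ and $\sum\lambda_n^2<\infty$.*

*Proof.* By Theorem 3.5, only the case $\sum\lambda_n<\infty$ remains. Take $x_1=1+\sum\lambda_n$, $X=[0,x_1]$, $f(t)=t$, and $T=I$. The iterates converge to $1$, while the solution is $0$. □

**Remark 3.9.** Boundedness cannot be omitted from Theorem 3.3(b) or Corollary 3.7. On $X=\ell^2$, take the shift $Te_k=e_{k+1}$, with $f=-\langle\cdot,e_0\rangle$, $\lambda_n=1$, and $x_1=e_0$. By induction, $x_n=e_0+\dots+e_{n-1}$ and $X_n=\{z\mid\langle z,e_0-e_n\rangle\le0\}$. Indeed, the projection of $x_n+e_0$ onto $X_n$ is $x_n+e_n$, which also lies in the earlier cuts. The unique solution is $0$, but every residual equals $\sqrt2$ and $\|x_n\|\to\infty$.
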